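# The price of agreement — exact gaps of block relaxations for random arrowhead binary quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bettiol, Bomze, Létocart, Rinaldi and Traversi bound sparse binary quadratic problems by describing each block through the Boolean Quadric Polytope (BQP) and making overlapping blocks agree on second moments. They conjectured that nothing is lost on chordal graphs. We compute the asymptotic loss on arrowhead problems, in which all blocks share the same $r$ variables, when the objective has independent Gaussian coefficients in $\pm1$ variables.

First, take $r^\gamma$ blocks, $\gamma>1$, with one private variable each. Let them agree on an *arbitrary* family of at most $\exp(r^{\kappa+o(1)})$ functions of the shared variables, fixed before the instance is drawn, where $0\le\kappa<1/2$. If $k-1<(\gamma-1)/(2-4\kappa)<k$ for an integer $k$, the best possible ratio of bound to optimum tends to $\sqrt{\pi/2}$ times the first absolute moment of the $2k$-point Gauss–Hermite rule. Monomials attain this ratio, and closing the relative gap takes $\exp(r^{1/2+o(1)})$ linking functions.

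Second, for the BQP block relaxation with $o(r/\log r)$ private variables per block, we give an asymptotic formula for the bound. Its relative gap vanishes if and only if the total number of private variables is $o(r)$.

**Keywords** Boolean Quadric Polytope · Dantzig–Wolfe Reformulation · Chordal Sparsity · Average-case Analysis · Gaussian Quadrature

**Mathematics Subject Classification (2010)** 90C09 · 90C20 · 49M27 · 41A29

## 1 Introduction and literature review

An *arrowhead* binary quadratic problem has the form

$$
\begin{aligned}
\max\ & H(x)+\sum_{k=1}^K f_k(x,y^k)\\
\text{s. t. }\ & x\in\{\pm1\}^r,\qquad y^1,\dots,y^K\in\{\pm1\}^a,
\end{aligned}\tag{1}
$$

where $H(x)=\frac12x^\top Jx$ and $f_k(x,y)=y^\top G_kx+\frac12y^\top J_ky$. Block $k$ consists of the shared variables $x$ and the private variables $y^k$. There are $N=Ka$ private variables in total. This is the sparsity pattern of two-stage problems, and its graph is chordal.

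Decomposition methods give each block its own copy of $x$, convexify each block, and link the copies. Dual decomposition links first moments [4]. Bettiol, Bomze, Létocart, Rinaldi and Traversi [2] describe each block by the Boolean Quadric Polytope [14] and also link second moments. For semidefinite programming (SDP), linking second moments loses nothing on a chordal graph [10]. The same is proved in [2] for the BQP when blocks overlap in at most two $0/1$ variables. It is conjectured there for all chordal graphs, with the support of about 500 partly random instances.

Higher moments are linked in the sparse moment hierarchy [12, 17]. Cifuentes, Dey and Xu [7] link monomials between exactly convexified blocks. They obtain zero duality gap when all monomials are used, and worst-case bounds at intermediate levels for packing and covering problems.

These works raise a quantitative question: *on a typical instance, how much must the blocks agree on to reach a given quality of bound?* We answer it asymptotically for two families of problems (1) with Gaussian coefficients.

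- For $a=1$ and $N=r^{\gamma+o(1)}$, $\gamma>1$, Theorem 1 gives the trade-off between the number of linking constraints and the gap, with exact constants, away from its transition points. It covers every instance-independent choice of linking functions. For example, if $\gamma<3$, no polynomial number of them improves asymptotically on the SDP bound.
- For the relaxation of [2] and $a=o(r/\log r)$, Theorem 2 identifies the bound asymptotically. Once $N$ is proportional to $r$ or larger, the bound exceeds the optimum by a constant factor with high probability. In particular, the conjecture of [2] is false.

We are not aware of an earlier average-case analysis of these relaxations, but several ingredients have precedents. The ratio $\sqrt{\pi/2}$ comes from Grothendieck's Gaussian example (see [1]). The connection between quadrature and one-sided approximation is classical [3]. Gauss–Hermite rules hidden in a random direction appear in [8], and a related moment problem appears in [9]. Passing from general formulations to low degree follows the philosophy of [5], using an averaging argument from communication complexity (see [13]). Section 4 adapts Chatterjee's proof of disorder chaos [6] and uses Krivine's sine transform [11].

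## 2 Block relaxations with general linking constraints

**Definition 1** In the *Gaussian model*, $J$ and the $J_k$ are symmetric with zero diagonal. Their entries above the diagonal and all entries of the $G_k$ are independent standard normal variables. We stack the $G_k$ into $G\in\mathbb R^{N\times r}$. The optimum of (1) is $z^*$, and its standard SDP bound is $z_{\rm SDP}$.

**Definition 2** A *linking space* is a linear space $W$ of real functions on $\{\pm1\}^r$ that contains the constants. Its *block bound* is

$$
z_W=\max\Big\{\mathbb E_\nu H+\sum_k\mathbb E_{\mu_k}f_k\ :\ \mathbb E_{\mu_k}p(x)=\mathbb E_\nu p(x)\quad\forall p\in W,\ \forall k\Big\},\tag{2}
$$

where $\nu$ is a distribution of $x$ and $\mu_k$ is a distribution of $(x,y^k)$. We write $z_D$ when $W$ consists of the polynomials of degree at most $D$.

Clearly $z_W\ge z^*$, and linear programming duality gives

$$
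z_W=\min\Big\{\max_x\Big[H(x)+\sum_kp_k(x)\Big]\ :\ p_k\in W,\ \ p_k(x)\ge\max_yf_k(x,y)\ \ \forall x\Big\}.\tag{3}
$$

To recover the setting of [2], fix $x_1=1$ and pass to $0/1$ variables. This changes neither $z^*$ nor $z_2$, because multiplying every variable by $x_1$ preserves second moments. A point of the BQP is the list of first and second moments of a distribution. Thus, up to the sign convention, $z_2$ is the BQP block relaxation of [2], and $z^*$ is the undecomposed BQP relaxation. The conjecture would imply $z_2=z^*$. Positive semidefinite completion [10] gives $z_2\le z_{\rm SDP}$.

Throughout, $r\to\infty$, and "whp" means with probability tending to one. Random $o(1)$ terms tend to zero in probability. The norm $\|\cdot\|$ is the Euclidean or operator norm, $Z$ is standard normal, and $C,c$ are positive constants that may depend on fixed parameters. Standard Gaussian estimates [16] give, whp,

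$$
\|J\|\le C\sqrt r,\qquad \|G\|\le(1+o(1))(\sqrt N+\sqrt r),\qquad \|G\|_F^2=(1+o(1))Nr.\tag{4}
$$

Also $\mathbb E\sum_ka\|J_k\|\le CN\sqrt a$. For $a=o(r)$, the matrices $J_k$ therefore contribute $o(N\sqrt r)$ to all the values above.

**Lemma 1** *If $a=o(r)$ and $N/r\to\infty$, then $z^*=(\sqrt{2/\pi}+o(1))N\sqrt r$ and $z_{\rm SDP}\le(1+o(1))N\sqrt r$.*

*Proof* The contributions of $J$ and the $J_k$ are negligible. For fixed $x$, the function $G\mapsto\|Gx\|_1$ is $\sqrt{Nr}$-Lipschitz and has mean $\sqrt{2/\pi}\,N\sqrt r$. A deviation of $\eta N\sqrt r$ has probability at most $2e^{-\eta^2N/2}$, so a union bound over $x$ proves the first claim. The contribution of $G$ to the SDP is at most $\|G\|\sqrt{Nr}$. □

## 3 Comparison to the optimum — role of the linking space

In this section $a=1$ and $r\le N\le r^{O(1)}$. Let $b_1,\dots,b_N$ be the rows of $G/\sqrt r$, and put $h_u(x)=\langle b_u,x\rangle$. Optimizing the private variable of block $u$ gives $\sqrt r\,|h_u(x)|$.

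It costs nothing to replace the absolute value by a fixed nonnegative $1$-Lipschitz function $\varphi$. Define

$$
V_W=\min\Big\{\max_x\sum_up_u(x)\ :\ p_u\in W,\ p_u\ge\varphi(h_u)\text{ on }\{\pm1\}^r\Big\},
$$

and write $V_D$ for polynomials of degree at most $D$. By (3) and (4),

$$
z_W=\sqrt r\,V_W+O(r^{3/2})\qquad\text{when }\varphi=|\cdot|.\tag{5}
$$

We will show that $V_W/N$ is governed by the one-dimensional quantities

$$
v_j=\inf\{\mathbb Eq(Z)\ :\ q\text{ a polynomial},\ \deg q\le2j,\ q\ge\varphi\text{ on }\mathbb R\},\qquad j\ge1 .
$$

### 3.1 A polynomial cutoff

For odd $n$ and $L>0$, put $T=L/n$. The identity

$$
S(L\sin\theta)=\frac{\sin n\theta}{n\sin\theta}
$$

defines a polynomial $S$ of degree $n-1$. It satisfies $|S(h)|\le\min\{1,T/|h|\}$ on $[-L,L]$. Moreover, $S(\zeta)\to1$ as $\zeta/T\to0$ in $\mathbb C$, uniformly in $n$.

Let $w$ be the probability density on $[-L,L]$ proportional to $\min\{1,(T/|h|)^4\}$. Its second moment is at most $2T^2$, and $S^4\le3Tw$ on $[-L,L]$.

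**Lemma 2** *There are absolute constants $C,c_0>0$ such that every polynomial $P$ of degree at most $n$ satisfies $|P(\zeta)|\le C\int|P|w$ for all complex $|\zeta|\le c_0T$.*

*Proof* Put $A=\int|P|w$. The trigonometric polynomial $F(\theta)=(PS^4)(L\sin\theta)\cos\theta$ has degree at most $5n$, and

$$
\int_0^{2\pi}|F|=\frac2L\int_{-L}^L|P|S^4\le\frac{6A}n .
$$

Its Fourier coefficients have modulus at most $A/n$. Hence $|F(\theta)|\le11e^5A$ for complex $|\theta|\le1/n$. Take $\theta=\arcsin(\zeta/L)$. If $c_0$ is small, then $|\theta|\le1/n$ and $|S(\zeta)^4\cos\theta|\ge1/2$. □

### 3.2 Linking by monomials

**Proposition 1** *Fix $j\ge1$. If $D\ge2j$, $N/r\to\infty$ and $(r/D^2)^{j-1}=o(N/r)$, then $V_D\le(v_j+o(1))N$.*

*Proof* Lowering $D$ cannot decrease $V_D$. Since $N/r\to\infty$, we may lower it to $o(\sqrt r)$ while keeping the hypotheses. Take $L=\sqrt r$ and the largest odd $n\le D/(2j)$. Then $T\to\infty$ and $T^{2j-2}=o(N/r)$. Whp $\|b_u\|_1\le L$ for all $u$, so all values $h_u(x)$ lie in $[-L,L]$.

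Fix a polynomial $q\ge\varphi$ of degree at most $2j$, and set

$$
p=S^{2j}q+(1-S^{2j})\Big(\varphi(0)+\frac{1+h^2}2\Big).
$$

Its degree is at most $D$. On $[-L,L]$ we have

$$
\varphi\le p,\qquad p\le C(1+h^{2j}),\qquad p\le C(1+T^{2j-2}h^2).
$$

Let $\tilde p=p\,\mathbf 1_{[-L,L]}$. By dominated convergence, $\mathbb E\tilde p(Z)\to\mathbb Eq(Z)$. Choose $s>0$ with $sN/r\to\infty$ and $sT^{2j-2}\to0$. The two upper bounds on $p$ show that $\mathbb E[\tilde p(Z)^2e^{s\tilde p(Z)}]$ is bounded. Consequently,

$$
\mathbb Ee^{s\tilde p(Z)}\le\exp\big(s(\mathbb Eq(Z)+o(1))\big).
$$

For fixed $x$, the $h_u(x)$ are independent standard normal variables. For each $\eta>0$ and large $r$ it follows that

$$
\mathbb P\Big(\max_x\sum_u\tilde p(h_u(x))>N(\mathbb Eq(Z)+\eta)\Big)\le2^re^{-s\eta N/2}\to0 .
$$

Thus $p_u=p(h_u)$ gives the required bound. □

The converse must handle multipliers $p_u$ that depend on the entire instance and need not be functions of $h_u$. We test them on product measures tilted in many directions $b_u$ at once. The bound on their sum then forces their average to behave like a univariate polynomial of bounded degree.

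**Proposition 2** *Fix $j\ge1$ and $\varepsilon>0$. If $D\ge1$ and $r\le N\le r^{1-\varepsilon}(r/D^2)^j$, then $V_D\ge(v_j-o(1))N$.*

*Proof* **Step 1: random tilts.** Put $c=\varepsilon/(2j+3)$ and $L=r^{1/2-c}$. Fix an integer $\ell$ with $c\ell/2\ge j+3$, and take the odd $n\in\{\ell D,\ell D+1\}$. With $T=L/n$, let

$$
\pi_0=\frac{r^{1-2c}}{NT^2}.
$$

The hypothesis gives $T^{2j}\ge C^{-1}(N/r)r^{3c}$. Hence

$$
T\to\infty,\qquad\pi_0\to0,\qquad\pi_0^{-1}T^{-2j-2}\to0.\tag{6}
$$

Independently of each other and of $G$, draw $\lambda_u$ from $w$ with probability $\pi_0$, and set $\lambda_u=0$ otherwise. Put $\theta^u=\sum_{u'\ne u}\lambda_{u'}b_{u'}$. With $\tanh$ acting coordinatewise, let $\mathcal G_u$ be the event

$$
\|\theta^u\|_\infty\le r^{-c/2},\quad|\langle b_u,\tanh\theta^u\rangle|\le r^{-c/4},\quad\|b_u\|_\infty\le\frac{\log r}{\sqrt r},\quad\big|\|b_u\|-1\big|\le r^{-1/4}.
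$$

This event does not involve $\lambda_u$, and it has probability $1-o(1)$. Indeed, given $\lambda$, the coordinates of $\theta^u$ are centered Gaussians of variance at most $\|\lambda\|^2/r$, and $\mathbb E\|\lambda\|^2/r\le2r^{-2c}$. Also, $b_u$ is independent of $\theta^u$. By Markov's inequality, whp the matrix $G$ satisfies

$$
\frac1N\sum_u\mathbb P_\lambda(\mathcal G_u)=1-o(1).\tag{7}
$$

It now suffices to consider a deterministic sequence of matrices satisfying (7) and $V_D\le vN$, with $v$ constant, and to prove $v\ge v_j$. Write optimal multipliers $p_u$ in multilinear form. On $[-1,1]^r$ they satisfy $p_u\ge0$ and $\sum_up_u\le vN$. Define

$$
P(\zeta)=\frac1N\sum_u\mathbb E_\lambda\big[\mathbf 1_{\mathcal G_u}\,p_u(\tanh(\theta^u+\zeta b_u))\big].
$$

The vector $\theta^u+\lambda_ub_u$ is the same for every $u$. Therefore

$$
(1-\pi_0)P(0)+\pi_0\int Pw\le v,\tag{8}
$$

and both terms are nonnegative.

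**Step 2: reduction of the degree.** A multilinear polynomial satisfies $p(z)=\sum_xp(x)\prod_i(1+x_iz_i)/2$. If $|\operatorname{Re}z_i|\le1/2$ for all $i$, this gives

$$
|p(z)|\le\max_x|p(x)|\,\exp\Big(\sum_i(\operatorname{Im}z_i)^2\Big).
$$

The same bound holds for its first partial derivatives.

In the definition of $P$, replace $\tanh$ by its Taylor polynomial of degree $\ell$. This produces a polynomial $\tilde P$ of degree at most $n$. Suppose $\zeta\in[-L,L]$, or $\zeta=i\xi$ with $\xi$ real and bounded. On $\mathcal G_u$, the arguments of $\tanh$ have modulus at most $2r^{-c/2}$, so each coordinate changes by $O(r^{-c\ell/2})$. The imaginary parts have bounded Euclidean norm. Since $N\le r^{j+1}$, we obtain, uniformly,

$$
|P(\zeta)-\tilde P(\zeta)|\le CNr^{1-c\ell/2}=o(1).
$$

By (8) and Lemma 2, $|\tilde P|\le C/\pi_0$ on the disc of radius $c_0T$. Let $Q_r$ be the Taylor polynomial of $\tilde P$ of degree $2j+1$. Cauchy's estimates and (6) give

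$$
P(i\xi)=Q_r(i\xi)+o(1)\qquad\text{for every fixed }\xi\in\mathbb R.\tag{9}
$$

**Step 3: passage to the limit.** Let $\mathbb E_\theta$ denote expectation under the product measure on $\{\pm1\}^r$ with mean $\tanh\theta$. Define a positive measure $\mathfrak m_r$ on $\mathbb R$ by

$$
\int\psi\,d\mathfrak m_r=\frac1N\sum_u\mathbb E_\lambda\Big[\mathbf 1_{\mathcal G_u}\,\mathbb E_{\theta^u}[p_u\,\psi(h_u)]\Big].
$$

Its mass is $P(0)\le v+o(1)$. Checking on monomials gives the identity

$$
\mathbb E_\theta[p_ue^{i\xi h_u}]=\mathbb E_\theta[e^{i\xi h_u}]\;p_u(\tanh(\theta+i\xi b_u)).
$$

On $\mathcal G_u$, under $\mathbb E_{\theta^u}$, the variable $h_u$ is a sum of uniformly small independent terms, with mean $o(1)$ and variance $1+o(1)$. So $\mathbb E_{\theta^u}e^{i\xi h_u}=e^{-\xi^2/2}+o(1)$, uniformly on these events. Using $p_u\ge0$, the bound on $P(0)$, and (9), we get

$$
\int e^{i\xi h}\,d\mathfrak m_r(h)=e^{-\xi^2/2}Q_r(i\xi)+o(1).
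$$

In particular, $Q_r$ is bounded at $2j+2$ fixed points, so its coefficients converge along a subsequence. By Lévy's continuity theorem, $\mathfrak m_r$ converges weakly along this subsequence. By Fourier inversion, the limit has a polynomial density $q$ with respect to the standard Gaussian measure, with $\deg q\le2j+1$. Its mass is $\mathbb Eq(Z)\le v$.

Finally, $p_u\ge\varphi(h_u)$, together with (7) and the Gaussian limit of $h_u$, gives $q\ge\varphi$. A nonnegative polynomial cannot have odd degree, so $\deg q\le2j$. Hence $v\ge v_j$. □

### 3.3 Arbitrary linking spaces

**Proposition 3** *Fix $j\ge1$ and $\varepsilon>0$. Let $W$ be a linking space that does not depend on the instance, with $\dim W\le e^\Lambda$ and $\Lambda\ge1$. If $r\le N\le r^{1-\varepsilon}(r/\Lambda^2)^j$, then $V_W\ge(v_j-o(1))N$.*

*Proof* Suppose that $\mathbb P(V_W\le vN)\ge2\eta$ along a subsequence, with $v<v_j$ and $\eta>0$. For $\sigma\in\{\pm1\}^r$, let $G^\sigma=G\operatorname{diag}(\sigma)$, which has the same law as $G$. With probability at least $\eta$, the set

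$$
\Sigma=\{\sigma:V_W(G^\sigma)\le vN\}
$$

has density at least $\eta$. Fix such a $G$. For $\sigma\in\Sigma$, take optimal multipliers $p_u^\sigma$ for $G^\sigma$, and put

$$
\bar p_u(x)=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}p_u^\sigma(\sigma x),
$$

where $\sigma x$ is the coordinatewise product. Then $\bar p_u\ge\varphi(h_u)$ and $\sum_u\bar p_u\le vN$.

The $2^r\times2^r$ matrix $A(\sigma,x)=\mathbf 1_\Sigma(\sigma)p_u^\sigma(x)$ has rank at most $e^\Lambda$ and entries in $[0,vN]$. Its nuclear norm is therefore at most $e^{\Lambda/2}vN2^r$. The Fourier coefficients of $\bar p_u$ are the diagonal entries of $A/|\Sigma|$ in the orthonormal Walsh basis. Their absolute values thus sum to at most $e^{\Lambda/2}vN/\eta$.

Let $x'$ arise from $x$ by resampling each coordinate uniformly with probability $\rho=1/\log r$, and put $p'_u(x)=\mathbb E\bar p_u(x')$. We still have $\sum_up'_u\le vN$. Since $\varphi$ is $1$-Lipschitz,

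$$
p'_u\ge\varphi(h_u)-\rho|h_u|-\sqrt{2\rho}\,\|b_u\|.
$$

Resampling multiplies coefficients of degree $d$ by $(1-\rho)^d$. Truncating $p'_u$ at degree $D=\lceil(\Lambda+2\log N)\log r\rceil$ therefore changes it by at most $C/N$. To the truncation add

$$
\frac CN+\frac\rho2(1+h_u^2)+\sqrt{2\rho}\,\|b_u\|.
$$

The resulting polynomials are feasible for $V_D$. Since $\sum_uh_u(x)^2\le\|G\|^2$, the estimates (4) give $V_D\le(v+o(1))N$ with probability at least $\eta-o(1)$. But $D\le C\Lambda\log^2r$, so this contradicts Proposition 2 with $\varepsilon/2$. □

### 3.4 The exact trade-off

Let $Z_k$ have the law of the $2k$-point Gauss–Hermite rule. It is symmetric, is supported on the zeros of the monic Hermite polynomial $\mathrm{He}_{2k}$, and has the same moments as $Z$ up to degree $4k-1$. Put $\Gamma_k=\mathbb E|Z_k|$. The next lemma is an instance of the classical theory in [3].

**Lemma 3** *For $\varphi=|\cdot|$ we have $v_{2k-1}=v_{2k}=\Gamma_k$. Moreover, $\Gamma_k>\sqrt{2/\pi}$ and $\Gamma_k\to\sqrt{2/\pi}$.*

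*Proof* Let $q\ge|\cdot|$ have degree at most $4k$. Its coefficient $A$ of $h^{4k}$ is nonnegative. Applying the rule to $q-A\,\mathrm{He}_{2k}^2$ gives $\mathbb Eq(Z)\ge\mathbb Eq(Z_k)\ge\Gamma_k$.

Conversely, let $Q$, of degree at most $2k-1$, interpolate $\sqrt t$ and its derivative at the $k$ squared nodes. The derivative of $\sqrt t$ of order $2k$ is negative, so the remainder formula gives $Q(t)\ge\sqrt t$ for $t\ge0$. Thus $q(h)=Q(h^2)$ majorizes $|h|$, has degree at most $4k-2$, and satisfies $\mathbb Eq(Z)=\Gamma_k$.

Since $q\ne|\cdot|$, we have $\Gamma_k>\mathbb E|Z|$. The limit follows from the method of moments. □

**Theorem 1** *In the Gaussian model, let $a=1$ and $N=r^{\gamma+o(1)}$ with $\gamma>1$. Let $0\le\kappa<1/2$ and the integer $k\ge1$ satisfy*

$$
k-1<\frac{\gamma-1}{2-4\kappa}<k .
$$

*(i) Every instance-independent linking space with $\log\dim W\le r^{\kappa+o(1)}$ satisfies*

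$$
z_W/z^*\ge\sqrt{\pi/2}\;\Gamma_k-o(1).
$$

*(ii) The polynomials of degree at most $D=\max\{4k-2,\lfloor r^\kappa\rfloor\}$ form such a space, and $z_D/z^*\to\sqrt{\pi/2}\;\Gamma_k$ in probability.*

*Proof* The right-hand inequality allows us to apply Proposition 3 with $j=2k$. The left-hand inequality allows us to apply Proposition 1 with $j=2k-1$. The space in (ii) has dimension at most $(r+1)^D$. Now use (5) and Lemmas 1 and 3. □

The first values of $\sqrt{\pi/2}\,\Gamma_k$ are approximately $1.253$, $1.113$ and $1.073$.

**Corollary 1** *In the Gaussian model, let $a=1$ and $N=r^{\gamma+o(1)}$ with $\gamma>1$, and let $W$ be instance-independent.*

*(i) If $z_W/z^*\to1$ in probability, then $\dim W\ge\exp(r^{1/2-o(1)})$. Conversely, $z_D/z^*\to1$ in probability for $D=\lceil\sqrt r\,\rceil$.*

*(ii) If $\gamma<3$ and $\dim W$ is polynomial in $r$, then $z_W\ge(1-o(1))z_{\rm SDP}$.*

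*Proof* If $\log\dim W\le r^\kappa$ along a subsequence, with $\kappa<1/2$, then Proposition 3 applies for a large fixed $j$, and $v_j>\sqrt{2/\pi}$. For $D=\lceil\sqrt r\,\rceil$, Proposition 1 applies for every $j$. Part (ii) follows from Theorem 1, Lemma 1 and $\Gamma_1=1$. □

*Remark 1* On these blocks, the sparse moment relaxation of order $d$ [12, 17] has value at least $z_{2d}$. It therefore needs order at least $r^{1/2-o(1)}$ to close the relative gap on these instances.

*Remark 2* Independence from the instance is necessary in Theorem 1: the span of $1,|h_1|,\dots,|h_N|$ gives an exact bound.

## 4 The BQP block relaxation with larger blocks

We return to $z_2$, allowing $a$ to grow and $N$ to be comparable to $r$. The term $H$ is then no longer negligible. Define

$$
Q_t(x)=H(x)+\frac{\|Gx\|^2}{2t}+\frac{Nt}2,\qquad\hat z=\inf_{t>0}\ \max_{x\in\{\pm1\}^r}Q_t(x).\tag{10}
$$

This bound drops the $J_k$, replaces the binary constraints on the private variables by the single equation $\|y\|^2=N$, and dualizes that equation. Since $\|G_kx\|_1\le\|G_kx\|^2/(2t)+at/2$, formula (3) gives

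$$
z_2\le\hat z+o(N\sqrt r)\qquad\text{if }a=o(r).\tag{11}
$$

For the reverse inequality, we first find a nearly optimal distribution whose second moment matrix has bounded norm. Each block then adjusts this distribution to suit its own private variables.

### 4.1 Well-spread nearly optimal solutions

In this subsection $N/r\to\alpha\in(0,\infty)$. For $s\ge0$, put $\Phi_s(x)=H(x)+s\sqrt N\|Gx\|$. Maxima over $x$ are taken on $\{\pm1\}^r$.

**Lemma 4** *Given $s\ge0$ and $\delta>0$, there is $\varepsilon>0$ such that, for large $r$, the following holds with probability at least $1-\delta$. For every subspace $\mathcal V\subseteq\mathbb R^r$ of dimension at most $\varepsilon r$, some $m\in[-1,1]^r\cap\mathcal V^\perp$ satisfies*

$$
\Phi_s(m)\ge\max_x\Phi_s(x)-\delta r^{3/2}.
$$

*Proof* The first two steps adapt [6], including an interpolation device due to Latała (see [15]).

**Step 1: overlaps.** Let $\omega=(J,G)$. For $\sigma=(x,e)\in\{\pm1\}^r\times\mathbb S^{N-1}$, put

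$$
\mathcal E_\omega(\sigma)=H(x)+s\sqrt N\langle e,Gx\rangle .
$$

For $\beta\ge3$, let $\mu_\omega$ have density proportional to $\exp(\beta\mathcal E_\omega/\sqrt r)$ with respect to the uniform measure. Set

$$
U(\sigma,\sigma')=\frac{\langle x,x'\rangle^2}r+N\langle e,e'\rangle^2,\qquad\mathcal C(\sigma,\sigma')=\frac12+\frac1r\operatorname{Cov}\big(\mathcal E_\omega(\sigma),\mathcal E_\omega(\sigma')\big).
$$

The covariance equals $(\langle x,x'\rangle^2-r)/2+s^2N\langle e,e'\rangle\langle x,x'\rangle$. Thus $|\mathcal C|\le C_1U$ for a constant $C_1\ge1$.

Take copies $\omega,\omega'$ with entrywise correlation $\rho$. Given these, draw $\sigma_1,\sigma_2$ from $\mu_\omega$ and $\sigma_1',\sigma_2'$ from $\mu_{\omega'}$, independently. Write $U_{il}=U(\sigma_i,\sigma'_l)$, and similarly $\mathcal C_{il}$. Put $\psi(\rho,\lambda)=\mathbb Ee^{\lambda U_{11}}$.

At $\rho=0$, invariance under sign changes and rotations makes $\sigma_1,\sigma_1'$ independent and uniform. The even moments of $\langle x,x'\rangle/\sqrt r$ and $\sqrt N\langle e,e'\rangle$ are then at most those of $Z$, so $\psi(0,1/4)\le2$. For $\lambda\ge0$, Gaussian integration by parts gives

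$$
\partial_\rho\psi=\beta^2\,\mathbb E\big[e^{\lambda U_{11}}(\mathcal C_{11}-\mathcal C_{12}-\mathcal C_{21}+\mathcal C_{22})\big]\le4\beta^2C_1\,\partial_\lambda\psi .
$$

Here we used that the $U_{il}$ have the same law, so $\mathbb E[U_{il}U_{11}^n]\le\mathbb EU_{11}^{n+1}$ by Hölder's inequality. Hence $\psi(\rho,\frac14-4\beta^2C_1\rho)$ is nonincreasing up to $\rho_0=1/(32\beta^2C_1)$, and $\psi(\rho_0,1/8)\le2$.

For $j\ge1$, let $F_j(\rho)=\mathbb E(\langle x,x'\rangle/r)^{2j}$ for the pair $(\sigma_1,\sigma'_1)$. We have shown that $F_j(\rho_0)\le(16j/r)^j$. Expanding the tensor $\int(x/\sqrt r)^{\otimes2j}d\mu_\omega$ in Hermite polynomials of $\omega$ shows that $F_j$ is a power series with nonnegative coefficients of sum at most one. Hölder's inequality therefore gives

$$
F_j(\rho_0^\tau)\le(16j/r)^{\tau j},\qquad0<\tau<1.\tag{12}
$$

**Step 2: a diffuse distribution.** Let $\rho=\rho_0^\tau$ and $\tilde\omega=\sqrt\rho\,\omega+\sqrt{1-\rho}\,\omega''$, where $\omega''$ is an independent copy. Let $\pi$ be the conditional law, given $\omega$, of the $x$-component of a sample from $\mu_{\tilde\omega}$.

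A spherical cap of radius $1/\beta$ has measure at least $(3\beta)^{-N}$. Bound the partition function from below using such a cap at a maximizer. The mean of $\beta\mathcal E_{\tilde\omega}/\sqrt r$ under $\mu_{\tilde\omega}$ is at least the logarithm of the partition function. So the expected loss of a sample for $\mathcal E_{\tilde\omega}$ is at most $Cr^{3/2}(\log\beta)/\beta$. Also, $\mathbb E\max|\mathcal E_\omega-\mathcal E_{\tilde\omega}|\le C\sqrt{1-\rho}\,r^{3/2}$.

Choose $\beta$ large and then $\tau$ small, so that the expected loss for $\Phi_s$ is at most $\delta^2r^{3/2}/8$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\pi\big\{\Phi_s(x)\ge\max\Phi_s-\tfrac12\delta r^{3/2}\big\}\ge\tfrac12.\tag{13}
$$

Fix $\eta>0$ and take $j=\lfloor c_1r\rfloor$, where $c_1>0$ satisfies $2(16c_1)^\tau\le(\eta/2)^4$. Two conditionally independent copies of $\tilde\omega$ have correlation $\rho$. By (12), with probability at least $1-2^{-j}$,

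$$
\big\|\mathbb E_\pi(x/\sqrt r)^{\otimes2j}\big\|^2\le(\eta/2)^{4j}.
$$

Pairing this tensor with $(u/\sqrt r)^{\otimes2j}$ gives

$$
\pi\{\langle x,u\rangle\ge\eta r\}\le4^{-j}\qquad\forall u\in[-1,1]^r.\tag{14}
$$

**Step 3: orthogonality.** Assume (4), (13) and (14), and let $\dim\mathcal V\le\varepsilon r$. Consider the vectors $(\operatorname{sign}(v_i)\mathbf 1_{|v_i|>1})_i$ for $v\in\mathcal V$. They are determined by the faces of an arrangement of $2r$ hyperplanes in $\mathcal V$, so there are at most $\sum_{i\le\varepsilon r}2^i\binom{2r}i$ of them. For small $\varepsilon$ this is less than $4^j/2$. Hence some $x$ in the event (13) has inner product less than $\eta r$ with all of them.

Let $\operatorname{clip}v$ be the coordinatewise projection of $v$ onto $[-1,1]$. For $v\in\mathcal V$ it is an average of the vectors above, since $(\operatorname{clip}v)_i=\int_0^1\operatorname{sign}(v_i)\mathbf 1_{|v_i/t|>1}\,dt$. Linear programming duality now gives

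$$
\min_{m\in[-1,1]^r\cap\mathcal V^\perp}\|x-m\|_1=\sup_{v\in\mathcal V}\sum_i\min_{|m_i|\le1}\big(|x_i-m_i|+v_im_i\big)\le\sup_{v\in\mathcal V}\langle x,\operatorname{clip}v\rangle\le\eta r .
$$

A minimizer satisfies $\|x-m\|\le\sqrt{2\eta r}$. By (4), $\Phi_s$ is $Cr$-Lipschitz on the cube. Taking $\eta$ small completes the proof. □

**Proposition 4** *Given $\delta>0$, there is $B$ such that, for large $r$, with probability at least $1-\delta$ there is a distribution of $m\in[-1,1]^r$ with*

$$
\|\mathbb Emm^\top\|\le B,\qquad\mathbb EH(m)+\sqrt{N\,\mathbb E\|Gm\|^2}\ge\hat z-\delta N\sqrt r.\tag{15}
$$

*Proof* It suffices to obtain an error $C\delta r^{3/2}$ for small $\delta$, with $C$ independent of $\delta$. Assume (4), so that $\|G\|\le C_0\sqrt N$ with $C_0\ge1$. Let $I=[\delta\sqrt r,C_0\sqrt r]$. Completing the square gives

$$
Q_t(m)=\Phi_s(m)+\frac{Nt}2(1-s^2)+\frac{Nt}2\Big(s-\frac{\|Gm\|}{t\sqrt N}\Big)^2.
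$$

Apply Lemma 4, with smaller error parameters, simultaneously to a finite $\delta$-net of values $s\in[0,C_0/\delta]$. For $t\in I$, choose $s$ in the net for which the last square is at most $\delta^2$ at a binary maximizer of $Q_t$. It follows that every $\mathcal V$ of dimension at most $\varepsilon r$ admits $m\in[-1,1]^r\cap\mathcal V^\perp$ with $Q_t(m)\ge\hat z-C\delta r^{3/2}$.

Given $Y\succeq0$ of trace one, let $\mathcal V$ be spanned by its eigenvectors with eigenvalues above $1/(\varepsilon r)$. Then $m^\top Ym\le1/\varepsilon$, so

$$
Q_t(m)-\delta\varepsilon r^{3/2}m^\top Ym\ge\hat z-C\delta r^{3/2}.
$$

The left side is convex in $(t,Y)$ and affine in $mm^\top$. By the minimax theorem, a single distribution satisfies

$$
\mathbb EQ_t(m)-\delta\varepsilon r^{3/2}\|\mathbb Emm^\top\|\ge\hat z-C\delta r^{3/2}\qquad\forall t\in I.
$$

Taking $t=\sqrt r$ and using $\hat z\ge0$ bounds the norm by $C/(\delta\varepsilon)$. Taking $t=\max\{\delta\sqrt r,(\mathbb E\|Gm\|^2/N)^{1/2}\}$ gives the second claim. □

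The conclusion of Proposition 4 also holds when $N/r\to\infty$. In that case take $m$ uniform on $\{\pm1\}^r$, and use (4) and $t=\sqrt r$ in (10).

### 4.2 Matching the second moments

**Lemma 5** *If $\Delta$ is symmetric with zero diagonal and $\|\Delta\|\le1/2$, then $I+\Delta=\mathbb Exx^\top$ for some random $x\in\{\pm1\}^r$.*

*Proof* We use the transform of [11]. The operator norm is submultiplicative for entrywise products, so the entrywise sine satisfies $\|\sin(\pi\Delta/2)\|\le\sinh(\pi/4)<1$. Take the signs of a centered Gaussian vector with covariance $I+\sin(\pi\Delta/2)$. □

**Proposition 5** *If $a=o(r/\log r)$ and $N/r\to\alpha\in(0,\infty]$, then $z_2\ge\hat z-o(N\sqrt r)$.*

*Proof* Write $G=O\bar G$, where $\bar G$ is Gaussian and $O$ is an independent uniform orthogonal $N\times N$ matrix. Then $G_k=O_k\bar G$, where $O_k$ consists of $a$ rows of $O$. The value $\hat z$ and the conditions (15) depend only on $(J,\bar G)$.

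Fix $\delta>0$, and condition on a pair $(J,\bar G)$ for which (4) and (15) hold. Mix the distribution of $m$ with the uniform distribution on $\{\pm1\}^r$, giving the latter weight $\delta$. This costs $O(\delta N\sqrt r)$ in (15). Put

$$
M=\mathbb Emm^\top,\qquad t=(\mathbb E\|Gm\|^2/N)^{1/2}.
$$

Then $\|M\|\le B+1$ and $\delta r/2\le t^2\le Cr$.

**Step 1: adjusting one block.** Let $y\in\{\pm1\}^a$ be uniform and independent of $m$. Define

$$
P=\frac{MG_k^\top G_k}{t^2},\qquad P_0=\frac aN\,\frac{MG^\top G}{t^2},\qquad m'=m-(P-P_0)m+\frac{MG_k^\top y}t .
$$

We use concentration on the sphere [16]: a nonnegative $1$-Lipschitz function on $\mathbb S^{N-1}$ differs from its root mean square by more than $\xi$ with probability at most $Ce^{-cN\xi^2}$.

Apply this to $\|M^{1/2}\bar G^\top O_k^\top e\|$ and $\|\bar G^\top O_k^\top e\|$, for $e$ in a $1/4$-net of $\mathbb S^{a-1}$ of size at most $9^a$. Both are $O(\sqrt N)$-Lipschitz in the uniform unit vector $O_k^\top e$. As $a=o(r)$, whp

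$$
\|G_kMG_k^\top-t^2I\|=o(r),\qquad\|G_k\|^2\le Cr.\tag{16}
$$

In that case $\|P\|=O(1)$, $\|P_0\|=o(1)$ and $\|PMP^\top-PM\|=o(1)$. Since $PM$ is symmetric,

$$
\begin{aligned}
\mathbb Em'm'^\top&=(I-P+P_0)M(I-P+P_0)^\top+PM=M+o(1),\\
\mathbb E\langle y,G_km'\rangle&=\operatorname{tr}(G_kMG_k^\top)/t=(1+o(1))\,at ,
\end{aligned}\tag{17}
$$

where the first error is in operator norm.

**Step 2: staying near the cube.** For fixed $u,v\in\mathbb R^N$ and fixed $y$, the same concentration inequality and polarization give, with probability at least $1-r^{-20}$,

$$
\Big|\langle O_ku,O_kv\rangle-\frac aN\langle u,v\rangle\Big|\le C\|u\|\|v\|\frac{\sqrt{a\log r}+\log r}N,\qquad|\langle O_ku,y\rangle|\le C\|u\|\sqrt{\frac{a\log r}N}.
$$

Let $u$ run over the columns of $\bar GM$, and take $v=\bar Gm$. Then $\|u\|\le C\sqrt N$ and $\|v\|\le C\sqrt{Nr}$. With probability at least $1-r^{-19}$,

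$$
\|m'-m\|_\infty\le C\,\frac{\sqrt{a\log r}+\log r}{\sqrt r}=o(1).
$$

Call block $k$ *good* if (16) holds and $\mathbb P_{m,y}(\|m'\|_\infty>1+\delta)\le r^{-10}$. By Markov's inequality, whp all but $o(K)$ blocks are good.

In a good block, put $m''=m'/(1+\delta)$ if this lies in $[-1,1]^r$, and $m''=0$ otherwise. We always have $\|m'\|\le C\sqrt r$ there, so the truncation has a negligible effect on (17). In any other block, put $m''=m/(1+\delta)$.

**Step 3: exact agreement.** Given $(m,y)$, draw independent signs $x_i$ with means $m''_i$. Let $M^\circ$ be the off-diagonal part of $M$. In every block,

$$
\mathbb Exx^\top=I+\frac{M^\circ}{(1+\delta)^2}+\Delta_k,
$$

where $\Delta_k$ has zero diagonal and $\|\Delta_k\|=o(1)$ uniformly.

With probability $\delta/(1+\delta)$, replace $x$ by an independent vector with second moment matrix $I-\Delta_k/\delta$. Such a vector exists by Lemma 5. Finally, multiply $(x,y)$ by an independent uniform sign. Now, in every block, $x$ has mean zero and second moment matrix $I+M^\circ/(1+\delta)^3$. These distributions are feasible in (2), with $\nu$ any of their $x$-marginals.

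The vector $y$ is uniform, so the $J_k$ contribute zero. The objective value is

$$
\frac{\mathbb EH(m)}{(1+\delta)^3}+\frac{(1-o(1))Nt}{(1+\delta)^2}\ \ge\ \hat z-(C\delta+o(1))N\sqrt r,
$$

with $C$ independent of $\delta$. This holds with probability at least $1-\delta-o(1)$, and $\delta$ is arbitrary. □

### 4.3 Value and gap

**Theorem 2** *In the Gaussian model, let $a=o(r/\log r)$ and $N/r\to\alpha\in[0,\infty]$. Then $z_2/\hat z\to1$ in probability. Moreover:*

*(i) if $\alpha=0$, then $z_2/z^*\to1$ in probability;*

*(ii) if $0<\alpha<\infty$, there is $c_\alpha>0$ such that $z_2\ge(1+c_\alpha)z^*$ whp;*

*(iii) if $\alpha=\infty$, then $z_2/z^*\to\sqrt{\pi/2}$ and $z_2/z_{\rm SDP}\to1$ in probability.*

*Proof* Choosing signs greedily shows that $\max H\ge cr^{3/2}$ whp. Both $z^*$ and $\hat z$ are at least $\max H$, and $\hat z\le\max H+\|G\|\sqrt{Nr}$. Together with (11), this proves all claims for $\alpha=0$.

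For $\alpha>0$, (11) and Proposition 5 give $z_2=\hat z+o(N\sqrt r)$. Averaging (10) over $x$ gives $\hat z\ge\sqrt N\|G\|_F=(1+o(1))N\sqrt r$. Thus $z_2/\hat z\to1$. Part (iii) follows from Lemma 1 and $z_2\le z_{\rm SDP}$.

For (ii), fix $x\in\{\pm1\}^r$ and $y\in\{\pm1\}^N$, and put $h=Gx/\sqrt r$. The squared distance from $h$ to the line $\mathbb Ry$ has law $\chi^2_{N-1}$. It is below $\eta N$ with probability at most $(C\eta)^{(N-1)/2}$. For small $\eta=\eta(\alpha)$, a union bound shows that whp this happens for none of the $2^{r+N}$ pairs. Taking $y=\operatorname{sign}h$ gives

$$
N\|h\|^2-\|h\|_1^2\ge\eta N^2\qquad\text{for every }x .
$$

Since $\|h\|\le C\sqrt N$, it follows that $\sqrt N\|h\|-\|h\|_1\ge cN$. Therefore

$$
\hat z\ge\max_x\big[H(x)+\sqrt N\|Gx\|\big]\ge z^*+(c-o(1))N\sqrt r .
$$

As $z^*\le CN\sqrt r$ whp, this proves (ii). □

**Corollary 2** *Not all chordal graphs are BQP completable.*

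*Proof* If an arrowhead graph were BQP completable, then $z_2=z^*$ would hold for every objective. For $a=1$, $N=r$ and large $r$, this contradicts Theorem 2(ii). □

## 5 Conclusions

For Gaussian arrowhead problems with $r^\gamma$ blocks, $\gamma>1$, and one private variable per block, the best ratio obtainable from instance-independent linking constraints decreases in discrete steps given by Gaussian quadrature. Monomials are optimal at the level of exponents, and the relative gap closes at degree $r^{1/2+o(1)}$. For blocks with $o(r/\log r)$ private variables, the BQP block relaxation is asymptotically no stronger than replacing all private binary constraints by one dualized norm constraint.

These results are asymptotic in the overlap, so they do not conflict with the experiments in [2], whose overlaps have size at most ten. We have not settled the transition points of Theorem 1, its extension to growing private parts, or the gap for a bounded number of blocks with private parts proportional to $r$.
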